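# Optimal interval estimates for the mixing coefficient of a symmetric two-component normal mixture in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian interval estimates for mixtures are too narrow, and the accepted remedy is to use the inverse Fisher information in place of the variational covariance. We show that this remedy fails when the dimension $d$ is proportional to the sample size $n$, and we find its replacement. The model is $\pi\mathcal N(\mu,I_d)+(1-\pi)\mathcal N(-\mu,I_d)$, with $\pi\in(1/2,1)$ and $\mu$ both unknown, and with $|\mu|$ and $d/n$ tending to arbitrary positive finite limits. The locally minimax asymptotic variance for $\pi$ is the classical inverse Fisher information evaluated at an explicit, strictly smaller separation of the components. Intervals of the classical length therefore undercover in the worst case, however they are centred. A corrected variational approximation, using a fixed number of passes through the data, gives intervals with asymptotically exact coverage and with length arbitrarily close to the optimum.

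## 1 INTRODUCTION

Variational Bayes replaces the posterior distribution of a mixture model by one under which parameters and component labels are independent (Attias (1999)). The computation is cheap, but uncertainty about the labels no longer reaches the parameters. Wang and Titterington (2005) proved that the limiting variational covariance is dominated by the inverse Fisher information. They proposed keeping the variational point estimate and taking the width of the interval from the Fisher information.

In fixed dimension this programme is now well developed. Wang and Blei (2019) and Han and Yang (2019) proved general limit theorems, and Pham et al. (2026) treated overfitted mixtures. The classical variance can be recovered by linear response (Giordano et al. (2015)), by a sandwich formula (Westling and McCormick (2019)) or by a weighted bootstrap (Han and Yang (2019)).

Variational methods are most attractive, however, when there are many parameters. Weinberger and Bresler (2022) obtained dimension-dependent rates for EM in the model studied here, and Lee and Deb (2026) studied variational inference for prior parameters in linear regression. When $d$ is proportional to $n$, mean-field approximations can be unreliable (Ghorbani et al. (2019)), and the correction of Thouless et al. (1977) is the usual replacement (Celentano et al. (2023)). For mixtures in this regime, the limiting mutual information and classification error are known (Lesieur et al. (2016); Miolane (2017); Lelarge and Miolane (2019)).

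These limits describe the log-likelihood up to $o(n)$, whereas optimal intervals depend on local likelihood ratios up to $o(1)$. Results of that precision exist for testing pure noise against an undetectably weak signal (El Alaoui et al. (2020)). To our knowledge, neither the efficiency bound for a mixing coefficient nor an interval approaching it has been available in the proportional regime.

In this paper we obtain both for the mixture $\pi\mathcal N(\mu,I_d)+(1-\pi)\mathcal N(-\mu,I_d)$, where $1/2<\pi<1$, $|\mu|^2\to\rho\in(0,\infty)$ and $d/n\to\gamma\in(0,\infty)$. If $\sigma^2(\pi,\rho)$ is the classical asymptotic variance for $\pi$, the optimal variance is $\sigma^2(\pi,r)$, where $r<\rho$ is the effective squared separation familiar from classification. No condition on the overlap of the components is needed. The main step is to show that finitely many matrix-vector products, together with a small amount of artificial side information, predict any bounded function of the labels and the mean vector as well as the whole data set does.

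## 2 THE MIXTURE MODEL AND THE VARIATIONAL APPROXIMATIONS

We observe independent vectors $y_1,\dots,y_n\in\mathbb R^d$ from
$$\pi\mathcal N(\mu,I_d)+(1-\pi)\mathcal N(-\mu,I_d).\tag{1}$$
Since $(\pi,\mu)$ and $(1-\pi,-\mu)$ give the same law, we take $\pi>1/2$. With labels $s_i=\pm1$ and $x=\sqrt n\,\mu$, the $n\times d$ data matrix is
$$Y=n^{-1/2}sx^\top+Z,$$
where $Z$ has independent standard normal entries. Its law is denoted by $P_{\pi,\mu}$.

Put $\gamma=d/n$, $\kappa=\rho/\gamma$, $\tau=2\pi-1$ and $\eta=\operatorname{artanh}\tau$. We write $P_\theta$, with $\theta=(\pi,\frac12\log\rho)$, for the model in which $x$ has the prior $\mathcal N(0,\kappa I_d)$. Throughout, $\theta$ and $\gamma$ may vary with $n$ but converge to limits with $1/2<\pi<1$ and $0<\rho,\gamma<\infty$. We use the same symbol for a convergent constant and its limit. For a vector, $O_P(1)$ refers to the Euclidean norm.

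Let $(I_{ab})_{a,b=1,2}$ be the Fisher information matrix of the univariate mixture $\pi\mathcal N(\sqrt r,1)+(1-\pi)\mathcal N(-\sqrt r,1)$ for the parameters $(\pi,\frac12\log r)$. It is nonsingular because the two scores are linearly independent. Define
$$\sigma^2(\pi,r)=(I_{11}-I_{12}^2/I_{22})^{-1}.$$
In (1), the scores for directions orthogonal to $\mu$ are uncorrelated with the other scores. The inverse Fisher information for $\pi$ is therefore $\sigma^2(\pi,|\mu|^2)$ in every dimension.

With a beta prior on $\pi$, ordinary variational Bayes gives a beta factor with variance approximately $\hat\pi(1-\hat\pi)/n$. The variational means $a$ of $s$ and $b$ of $x$ are updated by
$$b=\frac{\kappa}{1+\kappa}\,\frac{Y^\top a}{\sqrt n},\qquad a=\tanh\Big(\eta+\frac{Yb}{\sqrt n}\Big),$$
with $\eta$ replaced by its variational mean.

We use the corrected form of these updates known as approximate message passing (Rangan and Fletcher (2012); Lesieur et al. (2016)). For a single label $s$ and an independent $g\sim\mathcal N(0,1)$, let
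$$Q(r)=\mathbb E\tanh^2(\eta+rs+\sqrt r\,g),\qquad R(q)=\frac{\rho^2q}{\gamma+\rho q}.$$
Start from $a_0=\tau\mathbf 1$, $b_0=0$, $q_0=\tau^2$ and $r_0=0$. For $l=1,\dots,k$, carry out two stages.

(i) Put $r_l=R(q_{l-1})$ and
$$B'_l=\frac{Y^\top a_{l-1}}{\sqrt n}-(1-q_{l-1})b_{l-1},\qquad b_l=\frac{\kappa B_l'}{1+\kappa q_{l-1}}.$$

(ii) Put $q_l=Q(r_l)$ and
$$B_l=\frac{Yb_l}{\sqrt n}-(\rho-r_l)a_{l-1},\qquad a_l=\tanh(\eta+B_l).$$

**Lemma 1.** *For each $t>0$, the equations $q=Q(tr)$ and $r=R(tq)$ have a unique nonnegative solution $(q(t),r(t))$, which is smooth in $t$. The sequences $q_l$ and $r_l$ increase strictly to $q=q(1)$ and $r=r(1)$. Moreover $0<r<\rho$ and $Q'(r)R'(q)<1$.*

*Proof.* Put $B=\eta+rs+\sqrt r\,g$. The standard derivative formula for the minimum mean squared error gives $Q'(r)=\mathbb E\operatorname{sech}^4B>0$. The density of $B$ is proportional to $\cosh B$ times the $\mathcal N(\eta,r)$ density. Hence $rQ'(r)<Q(r)$ is equivalent to
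$$r\,\mathbb E\operatorname{sech}^3X<\mathbb E(\sinh X\tanh X),\qquad X\sim\mathcal N(\eta,r).$$
Since $|X|$ increases stochastically with $\eta\ge0$, it suffices to take $\eta=0$. Integration by parts turns the left side into $\mathbb E\{X\int_0^X\operatorname{sech}^3\}$, which is less than $\mathbb E(X\tanh X)$. This proves the inequality.

Clearly $qR'(q)<R(q)$ as well. The map $r\mapsto R(tQ(tr))$ is thus increasing, bounded by $\rho$ and positive at zero, and its ratio to $r$ has negative derivative. The assertions follow, smoothness by the implicit function theorem. □

From now on, $r$ and $q$ denote the fixed point:
$$r=\frac{\rho^2Q(r)}{\gamma+\rho\,Q(r)},\qquad q=Q(r).\tag{2}$$

## 3 THE CONVERGENCE OF THE CORRECTED APPROXIMATION AND ITS COVARIANCE MATRICES

The products $Y^\top a_0,\dots,Y^\top a_{k-1}$ and $Yb_1,\dots,Yb_k$ will be called the *sketch* $\mathcal S_k$. In this section we find the posterior distribution of the complete-data score given the sketch, and use it to construct an interval.

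Put $\alpha_l=(r_l-r_{l-1})^{1/2}$ and $\beta_l=(q_{l-1}-q_{l-2})^{1/2}$, and define
$$e_l=\frac{a_{l-1}-a_{l-2}}{\beta_l},\quad f_l=\frac{b_l-b_{l-1}}{\alpha_l},\quad u_l=\frac{B_l-B_{l-1}}{\alpha_l},\quad w_l=\frac{B'_l-B'_{l-1}}{\beta_l},$$
where $q_{-1}$, $a_{-1}$, $B_0$ and $B'_0$ are zero. Collect these vectors as the columns of matrices $E,F,U,W$. Let $P_E$ and $P_F$ be the projections onto the column spaces of $E$ and $F$.

Each vector multiplied by $Y$ or $Y^\top$ is determined by earlier products. Successive Gaussian conditioning therefore shows that, given $(s,x,\mathcal S_k)$, the matrix $P_E^\perp ZP_F^\perp$ is standard normal on the corresponding subspace. The same is true at every intermediate stage.

Two limiting laws will be needed.

* Under the *row law*, $s$ is a single label and $u=\alpha s+g$, with $g\sim\mathcal N(0,I_k)$. Expectation is written $\mathbb E$.
* Under the *column law*, $x\sim\mathcal N(0,\kappa)$ and $w=\beta x+g'$, with $g'\sim\mathcal N(0,I_k)$. We write $\mathbb E'$ for $\gamma$ times the expectation.

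Each row of $E$ is a fixed smooth Lipschitz function $e(u)$ of the corresponding row of $U$. Likewise, each row of $F$ is a linear function $f(w)$. Under the two laws, $a_l$ and $b_l$ are the martingales of posterior means of $s$ and $x$, so that
$$\mathbb E\,ee^\top=\mathbb E'ff^\top=I_k,\qquad \mathbb E\,se=\beta,\qquad \mathbb E'xf=\alpha.$$
By Gaussian integration by parts, stages (i) and (ii) can be written as
$$YF/\sqrt n=U+E\Omega,\qquad Y^\top E/\sqrt n=W+F\Omega',\tag{3}$$
where $\Omega=\mathbb E'g'f^\top$ and $\Omega'=\mathbb E\,ge^\top$.

The next lemma is the conditioning argument of Bolthausen (2014) and Bayati and Montanari (2011), with the size of the error recorded. See also Li and Wei (2022).

**Lemma 2.** *Fix $k$. Under $P_\theta$ there are independent standard normal vectors $g_l,g_l'$, independent of $(s,x)$, such that*
$$u_l=\alpha_ls+g_l+O_P(1),\qquad w_l=\beta_lx+g'_l+O_P(1).$$
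*Consequently, the average over rows or columns of a smooth function with polynomially bounded gradient is within $O_P(n^{-1/2})$ of its mean under the row or column law.*

*Proof.* The second assertion follows from the first by the Cauchy–Schwarz inequality and the central limit theorem. We prove the first by induction, in the order $w_1,u_1,w_2,\dots$

Consider $u_l$. Let $P$ project onto the span of $e_1,\dots,e_l$, and let $f^\perp$ be the part of $f_l$ orthogonal to $f_1,\dots,f_{l-1}$. By induction,
$$f_l-f^\perp=O_P(1),\qquad |f^\perp|=\sqrt n+O_P(1),\qquad x^\top f_l/n=\alpha_l+O_P(n^{-1/2}).$$
Complete $P^\perp Zf^\perp/|f^\perp|$ by independent normal noise in the range of $P$. This gives a standard normal vector $g_l$ independent of the past. Since $\|Z\|_{\rm op}=O_P(\sqrt n)$,
$$Yf_l/\sqrt n=\alpha_ls+g_l+PZf_l/\sqrt n+O_P(1).$$

For $j\le l$, the vector $Z^\top e_j/\sqrt n$ equals $g'_j+O_P(1)$ plus a fixed linear combination of $f_1,\dots,f_{j-1}$. Hence $n^{-3/2}e_j^\top Zf_l=\Omega_{jl}+O_P(n^{-1/2})$, and so $PZf_l/\sqrt n=\sum_j\Omega_{jl}e_j+O_P(1)$. By (3), this is the claim for $u_l$. The argument for $w_l$ is the same with rows and columns exchanged. □

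For use in Section 4, we allow side information
$$V_h=h(s,x)+\sqrt h\,\mathcal N(0,I_{n+d}),\qquad h\ge0.$$
Its coordinates are adjoined to the row and column laws. The interval itself uses only $h=0$.

The normalised complete-data score for $\theta$ is
$$T=n^{-1/2}\Big(\sum_i t(s_i),\ \sum_j t'(x_j)\Big),\qquad t(s)=\frac{s-\tau}{2\pi(1-\pi)},\quad t'(x)=\frac{x^2}{\kappa}-1.$$
Its covariance is $I_c=\operatorname{diag}\big(1/\{\pi(1-\pi)\},\,2\gamma\big)$. Let $\xi=(T,G,\delta,G',\delta')$, where
$$G=\frac{U^\top s-\alpha|s|^2}{\sqrt n},\quad \delta=\frac{E^\top s-n\beta}{\sqrt n},\quad G'=\frac{W^\top x-\beta|x|^2}{\sqrt n},\quad \delta'=\frac{F^\top x-n\alpha}{\sqrt n}.$$

On integrating out $P_E^\perp YP_F^\perp$, we find that the log-likelihood of $(s,x)$ based on the sketch is
$$\Lambda=\frac{s^\top(Y-P_E^\perp YP_F^\perp)x}{\sqrt n}-\frac{|s|^2|x|^2-|P_E^\perp s|^2|P_F^\perp x|^2}{2n}.$$
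Our factorised approximation $q^*(s,x)$ is the posterior given $(\mathcal S_k,V_h)$ with $\Lambda$ replaced by
$$\Lambda_0=s^\top U\alpha-\tfrac12|\alpha|^2|s|^2+x^\top W\beta-\tfrac12|\beta|^2|x|^2.$$
Its factors are the posterior distributions under the row and column laws. When $h=0$, its means are $a_k$ and $b_k$.

The difference $\Lambda-\Lambda_0$ is a polynomial $\Gamma(\xi)$ whose coefficients can be computed from the sketch. Let $\bar\xi$ and $\Sigma_n$ be the mean and covariance of $\xi$ under $q^*$. By Lemma 2, $\bar\xi=O_P(1)$ and $\Sigma_n$ tends in probability to a constant matrix $\Sigma$. Define a symmetric matrix $H$ by
$$\tfrac12\xi^\top H\xi=G^\top\delta'+G'^\top\delta-\tfrac12(1-|\beta|^2)|\delta'|^2-\tfrac12(\rho-|\alpha|^2)|\delta|^2+(\alpha^\top\delta')(\beta^\top\delta).\tag{4}$$
We then make a linear response correction:
$$S=(I-\Sigma H)^{-1}\Sigma,\qquad \hat T=\{\bar\xi+S\nabla\Gamma(\bar\xi)\}_T,\qquad J_{k,h}=I_c-S_{TT}.\tag{5}$$
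Here the subscripts select the coordinates of $T$. We abbreviate $J_{k,0}$ to $J_k$. In computations, $\Sigma_n$ may replace $\Sigma$.

**Lemma 3.** *Fix $k\ge1$ and $h\ge0$. Then $I-\Sigma H$ is invertible and, under $P_\theta$, for every bounded continuous $\psi$,*
$$\mathbb E\{\psi(T)\mid\mathcal S_k,V_h\}=\int\psi\,d\mathcal N(\hat T,I_c-J_{k,h})+o_P(1).$$
*Moreover $(\hat T,T-\hat T)$ converges in law to $\mathcal N(0,J_{k,h})\otimes\mathcal N(0,I_c-J_{k,h})$.*

*Proof.* By Lemma 2 and (3), up to errors $O_P(n^{-1/2})$,
$$E^\top E/n=F^\top F/n=I_k,\qquad n^{-3/2}E^\top YF=\beta\alpha^\top+\Omega+\Omega'^\top.$$
Put $\hat\beta=E^\top s/n$ and $\hat\alpha=F^\top x/n$, and substitute (3) into $\Lambda$. The terms in $\Omega$ and $\Omega'$ cancel. Thus $\Lambda/n$, as a polynomial in the averages, has coefficients within $O_P(n^{-1/2})$ of those of
$$\frac{s^\top U}{n}\hat\alpha+\frac{x^\top W}{n}\hat\beta-(\beta^\top\hat\beta)(\alpha^\top\hat\alpha)-\frac12\Big(|\hat\alpha|^2+\frac{|x|^2}{n}|\hat\beta|^2-|\hat\alpha|^2|\hat\beta|^2\Big).$$
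Now set $\hat\alpha=\alpha+\delta'/\sqrt n$ and $\hat\beta=\beta+\delta/\sqrt n$, multiply by $n$, and subtract $\Lambda_0$. This gives
$$\Gamma(\xi)=\Gamma(0)+\nabla\Gamma(0)^\top\xi+\tfrac12\xi^\top H\xi+\Gamma_1(\xi),$$
where $\nabla\Gamma(0)=O_P(1)$ and $\Gamma_1$ is a polynomial of degree at most four with coefficients $o_P(1)$.

Under $q^*$, the vector $\xi-\bar\xi$ is a sum of independent terms. By Lemma 2 and Lyapunov's theorem, its law tends in probability to $\mathcal N(0,\Sigma)$. The exact posterior is proportional to $e^{\Gamma}q^*$. Hence, when tested against continuous functions of compact support, the unnormalised posterior of $\xi$ is asymptotic to
$$\exp\{\nabla\Gamma(0)^\top\xi+\tfrac12\xi^\top H\xi\}\,\mathcal N(\bar\xi,\Sigma)(d\xi).\tag{6}$$

By Lemma 2, $\xi$ is tight under $P_\theta$, so its posterior distribution is tight in probability. If $I-\Sigma^{1/2}H\Sigma^{1/2}$ were not positive definite, (6) would have infinite mass. The posterior probability of every fixed ball would then tend to zero, which is impossible. Thus (6) normalises to a Gaussian law with covariance $S$ and mean $\bar\xi+S\nabla\Gamma(\bar\xi)+o_P(1)$. Tightness now gives the first limit.

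It follows that, for $c,c'\in\mathbb R^2$,
$$\mathbb E\,e^{ic^\top(T-\hat T)+ic'^\top\hat T}=e^{-c^\top S_{TT}c/2}\,\mathbb E\,e^{ic'^\top\hat T}+o(1).$$
Taking $c=c'$ and using $T\Rightarrow\mathcal N(0,I_c)$ identifies the limit of $\hat T$. The joint limit follows. □

Let $L(c)$ be the complete-data likelihood ratio of $\theta+c/\sqrt n$ to $\theta$. It equals $\exp(c^\top T-\frac12c^\top I_cc)+o_P(1)$, and it is uniformly integrable because both it and its limit have mean one. It can therefore be approximated in $L^1$ by bounded continuous functions of $T$. For $h=0$, Lemma 3 yields
$$\mathbb E\{L(c)\mid\mathcal S_k\}=\exp(c^\top\hat T-\tfrac12c^\top J_kc)+o_P(1).\tag{7}$$

We next need a preliminary estimate of $\theta$. If $\bar y$ is the sample mean, Lemma 2 with $k=1$ gives
$$\sqrt n\,\bar y=\tau x+g_1'+O_P(1),\qquad Y\bar y=\tau\rho s+\gamma\mathbf 1+(\tau^2\rho+\gamma)^{1/2}g_1+O_P(1).$$
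Consequently
$$A_1=|\bar y|^2-\gamma,\qquad A_2=|Y\bar y|^2/n-\gamma(1+\gamma)-(1+2\gamma)A_1$$
estimate $\tau^2\rho$ and $\tau^2\rho^2$ with errors $O_P(n^{-1/2})$. Solving for the parameters gives a $\sqrt n$-consistent estimate $\tilde\theta$, defined arbitrarily if there is no admissible solution. The consistency is uniform on compact sets, since Lemma 2 holds along every convergent parameter sequence.

This also shows that $J_k$ is positive definite. Otherwise, by (7), there would be $c\ne0$ such that the sketch could not distinguish $\theta$ from $\theta+Mc/\sqrt n$ for any $M$. That is impossible, because $\tilde\theta$ is a function of the sketch.

The interval is constructed as follows. Fix $k\ge1$ and $\epsilon\in(0,1)$, and compute $\tilde\theta$ from $\lceil\epsilon n\rceil$ observations. Apply stages (i), (ii) and (5), with $h=0$ and parameter $\tilde\theta$, to the other $n'$ observations. Put
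$$\hat\pi=\tilde\pi+(J_k^{-1}\hat T)_1/\sqrt{n'},\qquad \hat\sigma_k^2=(J_k^{-1})_{11}.$$
For fixed $k$ the cost is $O(nd)$.

**Theorem 1.** *Suppose that $(\pi_n,|\mu_n|^2,d/n)$ converges in $(1/2,1)\times(0,\infty)^2$. For every fixed $k$ and $\epsilon$, under $P_{\pi_n,\mu_n}$,*
$$\sqrt{n'}\,(\hat\pi-\pi_n)/\hat\sigma_k\Rightarrow\mathcal N(0,1).$$
*In particular, $\hat\pi\pm1.96\,\hat\sigma_k/\sqrt{n'}$ has asymptotically the nominal coverage.*

*Proof.* Both $\tilde\theta$ and $\hat T$ are invariant under rotations of the observations from which they are computed. A fixed $x$ may therefore be replaced by a uniform point on the sphere of radius $|x|$.

Changing this radius by $\Delta$ shifts the Gaussian data matrix by $|\Delta|$ in Frobenius norm. The law of the data is thus Lipschitz in the radius, in total variation, and bounded changes preserve contiguity. Under $P_\theta$, the quantity $|x|-\sqrt{n\rho}$ equals a positive multiple of $T_2$ plus $o_P(1)$. It follows that $\tilde\theta$ is also $\sqrt n$-consistent when $\mu_n$ is fixed.

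Condition on $\tilde\theta$, and write $n$ for $n'$. By passing to subsequences, we may suppose that $\sqrt n(\pi_n-\tilde\pi)\to c_1$ and that $\sqrt n|\mu_n|-\sqrt{n\tilde\rho}$ converges.

Under $P_{\tilde\theta}$, the statistic $X_n=(J_k^{-1}\hat T)_1$ is asymptotically jointly normal with $T$. Its variance is $(J_k^{-1})_{11}$ and its covariance with $T$ is $(1,0)$. Replace $\tilde\pi$ by $\pi_n$ in the data-generating law. By Le Cam's third lemma, $X_n-c_1$ tends to $\mathcal N(0,(J_k^{-1})_{11})$ and is asymptotically independent of $|x|-\sqrt{n\tilde\rho}$.

The limiting law of this last variable has full support, and the conditional laws given its value are uniformly Lipschitz. By the Arzelà–Ascoli theorem, the same normal limit holds conditionally along every bounded sequence of its values. This is the assertion. □

## 4 COMPARISON WITH THE INFORMATION IN THE WHOLE DATA SET

In this section we evaluate the limit of $J_{k,h}$. We then show that the rest of the data adds nothing to it.

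**Lemma 4.** *As $k\to\infty$ and $h\to0$, the matrix $J_{k,h}$ tends to a positive definite matrix $J$ with $(J^{-1})_{11}=\sigma^2(\pi,r)$.*

*Proof.* Under the row law, let $m$ and $v$ be the posterior mean and variance of $s$ given $u$ and the side information. Let $\langle\phi,\psi\rangle$ be the expected posterior covariance of $\phi$ and $\psi$. Put $a=\beta^\top e$, and regard $g=u-\alpha s$ as a function of $(s,u)$.

Primes denote the corresponding column quantities, formed with $\mathbb E'$. Each statement below has a column counterpart, proved in the same way. The matrix $\Sigma$ is block diagonal, its row block being the Gram matrix of $(t,sg,se)$ for $\langle\cdot,\cdot\rangle$.

In this proof, $o(\cdot)$ refers to $k\to\infty$ and $h\to0$, and $C$ is independent of $k$ and of $h\le1$. We have $|\alpha|^2\to r$, $|\beta|^2\to q$, $\mathbb E(m-a)^2\to0$ and $\mathbb Ev\to1-q$. Also
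$$\mathbb Ev^2\to\nu^2:=Q'(r),\qquad \mathbb E'v'^2\to\nu'^2:=R'(q),$$
and $\nu\nu'<1$ by Lemma 1.

If $\bar\phi$ is the posterior mean of $\phi$, then $\nabla_u\bar\phi$ is the posterior mean of $\nabla_u\phi$ plus $\alpha$ times the posterior covariance of $s$ and $\phi$. Gaussian integration by parts in $\mathbb E\{sg(\phi-\bar\phi)\}$ therefore gives
$$\langle sg+\alpha sm,\phi\rangle=\mathbb E\{(s-m)\nabla_u\phi\}.\tag{8}$$
In particular,
$$\langle sg,t\rangle=-\alpha\langle sm,t\rangle,\qquad \langle sg,sm\rangle=\alpha\,\mathbb E(v^2-vm^2).\tag{9}$$

Let $\lambda=\lim\mathbb E(v^2-vm^2)$. For the scalar observation $\sqrt r\,s+g$, the scores for $\pi$ and $\frac12\log r$ are the posterior means of $t$ and $\sqrt r\,sg$. Applying (8) and (9) to this observation gives
$$I_{12}=r\lim\langle sm,t\rangle,\qquad I_{22}=r(q+r\lambda).\tag{10}$$
The column counterpart has law $\mathcal N(0,1+\kappa q)$, which depends on $\frac12\log\rho$ and $\frac12\log q$ only through their sum. Its three information entries, multiplied by $\gamma$, therefore have a common value $I'>0$, and
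$$I'=q\lim\langle xm',t'\rangle'=q(r+q\lambda').\tag{11}$$
Thus $-q/r<\lambda\le\nu^2$ and $-r/q<\lambda'\le\nu'^2$, whence $\lambda\lambda'<1$.

Fix $c\in\mathbb R^2$ and pad it with zeros to a vector $\tilde c$. Then $y=S\tilde c$ satisfies $y=\Sigma(\tilde c+Hy)$. For the rest of the proof, $G,\delta,G',\delta'$ denote the blocks of this deterministic vector. By (4),
$$G=\langle sg,\phi\rangle,\qquad \delta=\langle se,\phi\rangle,\qquad \phi=c_1t+s\,\delta'^\top g+s\,\zeta^\top e,$$
together with the column counterparts, where
$$\zeta'=G-(1-|\beta|^2)\delta'+\alpha\beta^\top\delta,\qquad \zeta=G'-(\rho-|\alpha|^2)\delta+\beta\alpha^\top\delta'.$$
Put $N=1+|\delta|+|\delta'|+|\zeta|+|\zeta'|$ and $D=\langle sm,\phi\rangle$. Posterior variances are bounded, so $\langle\phi,\phi\rangle\le CN^2$. Hence $\beta^\top\delta=D+o(N)$, and likewise $\alpha^\top\delta'=D'+o(N)$.

We first show that $\zeta$ and $\zeta'$ are negligible. By (8),
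$$\zeta'=\mathbb E\{v\nabla_u(\zeta^\top e)\}+o(N).$$
Write $\zeta=z\beta+\zeta_\perp$ and $\zeta'=z'\alpha+\zeta'_\perp$, with $\zeta_\perp\perp\beta$ and $\zeta'_\perp\perp\alpha$. If $p$ is a unit vector orthogonal to $\alpha$, then $p^\top g$ is independent of $(m,v)$. Therefore
$$p^\top\mathbb E\{v\nabla_u(\zeta^\top e)\}=\mathbb E\big[v\,p^\top g\,\{\zeta_\perp^\top e+z(a-m)\}\big].$$
This gives $|\zeta'_\perp|\le\nu|\zeta_\perp|+o(N)$. Combined with its counterpart, it shows that $\zeta_\perp$ and $\zeta'_\perp$ are $o(N)$.

By (8), $|\mathbb E\{v\nabla_u(\zeta_\perp^\top e)\}|\le C|\zeta_\perp|$. Also
$$\mathbb E(v\,\alpha^\top\nabla_ua)=r_{k-1}\mathbb E\{v(1-a^2)\}\to r\nu^2.$$
Hence $z'=\nu^2z+o(N)$, and similarly $z=\nu'^2z'+o(N)$. Thus $\zeta$ and $\zeta'$ are $o(N)$.

Equations (9)–(11) now give
$$D=c_1I_{12}/r+\lambda D'+o(N),\qquad D'=c_2I'/q+\lambda'D+o(N).\tag{12}$$
Since $\lambda\lambda'<1$, both $D$ and $D'$ are $O(1)+o(N)$. Let $\delta'_\perp$ be the part of $\delta'$ orthogonal to $\alpha$. Bessel's inequality gives
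$$|\delta|\le C+|\mathbb E(e\,v\,\delta_\perp'^\top g)|+o(N)\le C+\nu|\delta'|+o(N).$$
Together with its counterpart, this shows that $N=O(1)$. Therefore $(D,D')$ tends to the solution of (12) without the error terms.

For this solution, (10) and (11) show that the three quantities
$$rD+qD',\qquad I_{12}c_1+I_{22}D'/r,\qquad I'(c_2+D/q)$$
are equal. Their common value is $(c_2+I_{12}c_1/I_{22})/\varrho$, where
$$\varrho=\frac1{I_{22}}+\frac1{I'}-\frac1{qr}=\frac{qr(1-\lambda\lambda')}{I_{22}I'}>0.$$
Finally, $c^\top J_{k,h}c=c^\top I_cc-c_1\langle t,\phi\rangle-c_2\langle t',\phi'\rangle'$. By (9), this converges to
$$I_{11}c_1^2+I'c_2^2+\frac{c_1I_{12}D'}r+\frac{c_2I'D}q=\frac{c_1^2}{\sigma^2(\pi,r)}+\frac{(c_2+I_{12}c_1/I_{22})^2}{\varrho}.$$
The right side defines $J$, and minimising over $c_2$ gives $(J^{-1})_{11}=\sigma^2(\pi,r)$. □

We turn to the part of the data outside the sketch. Embed $Y=Y_1$ in the process $Y_t=t\,sx^\top/\sqrt n+Z_t$, where $Z_t$ is a matrix Brownian motion. Under $P_\theta$, the log-likelihood ratio of this process against pure noise, up to time $t$, is
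$$\mathcal L_t=\log\sum_{s'}P(s')\exp\Big\{\frac{\kappa|Y_t^\top s'|^2}{2n(1+\kappa t)}\Big\}-\frac d2\log(1+\kappa t).\tag{13}$$
We use the following result of Miolane (2017). It holds for independent, identically distributed signal entries with finite second moments, and we state it for our priors.

**Theorem 2 (Miolane).** *For each $t>0$, the quantity $\mathbb E\mathcal L_t/n$ converges to the supremum $\mathcal F(t)$ of*
$$\frac12\int_0^{t\tilde r}Q+\frac12\int_0^{t\tilde q}R-\frac{t\tilde q\tilde r}2$$
*over the solutions of $\tilde q=Q(t\tilde r)$ and $\tilde r=R(t\tilde q)$.*

By Lemma 1 there is only one solution, and so $\mathcal F'(t)=q(t)r(t)/2$.

Put $a=a_{k-1}$, $b=b_k$ and $\varepsilon_k=q-q_{k-1}+r-r_k$. Let $\mathcal G_0$ be the event that $\sum s_i/n$ and $|x|^2/n$ are within $n^{-1/4}$ of $\tau$ and $\rho$. Let $\mathcal G$ be the part of $\mathcal G_0$ on which
$$|P_Es-a|,\quad |P_Fx-b|,\quad \big||a|-\sqrt{nq_{k-1}}\big|,\quad \big||b|-\sqrt{nr_k}\big|$$
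are all at most $n^{1/4}$. This event depends only on $(s,x,\mathcal S_k)$, and $P_\theta(\mathcal G)\to1$ by Lemma 2.

**Lemma 5.** *There is a constant $K$, independent of $k$ and $h$, with the following property. For fixed $k$ and $h\in[\varepsilon_k,1]$, there is $c_0>0$ such that, for all large $n$,*
$$P_\theta\{\mathcal G,\ (p^\top s)^2>Khn\}\le e^{-c_0n}$$
*for every unit vector $p$ with $P_Ep=0$ that is a possibly randomised function of $(Y,V_h)$. The same holds with $x$ and $P_F$.*

*Proof.* Add $n\log\{1/(1-\pi)\}$ to the first term of (13), and call the result $M$. Then $M$ is at least the largest exponent in the sum. Consequently $|\nabla M|^2\le CM$, and $\sqrt M$ is a Lipschitz function of $Y_t$, with constant independent of $n$.

The law of $M$ given $(s,x)$ is unchanged by permuting $s$ and rotating $x$. After these operations, any two signal matrices allowed by $\mathcal G_0$ differ by $o(\sqrt n)$ in Frobenius norm. Also, $M/n$ is bounded in $L^2$. Gaussian concentration and Theorem 2 therefore show that any fixed deviation of $\mathcal L_t/n$ from $\mathcal F(t)$ has exponentially small probability on $\mathcal G_0$.

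Let $\hat s$ and $\hat x$ be unit vectors based on the process up to time $t$. Let $A>0$ satisfy $hA^2/2>\mathcal F(t+h)-\mathcal F(t)$. We claim that
$$P_\theta\{\mathcal G_0,\ (\hat s^\top s)(\hat x^\top x)\ge nA\}\ \text{ is exponentially small},\tag{14}$$
uniformly in the choice of $\hat s$ and $\hat x$.

Given the event in (14), the event
$$\mathcal E=\{\hat s^\top(Y_{t+h}-Y_t)\hat x\ge h\sqrt n\,A\}$$
has probability at least $1/2$. If the increment were pure noise, $\mathcal E$ would have probability at most $e^{-nhA^2/2}$. A change of measure therefore gives
$$P_\theta(\mathcal E,\ \mathcal L_{t+h}-\mathcal L_t\le n\ell)\le e^{n(\ell-hA^2/2)}.$$
Taking $\ell$ strictly between $\mathcal F(t+h)-\mathcal F(t)$ and $hA^2/2$ proves (14).

We next imitate $V_h$ by two successive increments of the process after time one, of lengths $h/r_k$ and $h/q_{k-1}$. Multiply the first by $\sqrt{r_k}\,b/|b|$, and the transpose of the second by $\sqrt{q_{k-1}}\,a/|a|$. On $\mathcal G$, given $(s,x,Y)$, the result has the law of $V_h$ apart from a mean shift of norm $O(n^{1/4})$.

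The corresponding likelihood ratio has second moment $e^{O(\sqrt n)}$. By the Cauchy–Schwarz inequality, exponentially small probabilities remain so. Since $\mathcal F'$ is smooth, (14) holds on $\mathcal G$ for vectors based on $(Y,V_h)$, with $A^2=qr+Ch$. Here $C$ is independent of $k$, because $r_k\ge r_1$ and $q_{k-1}\ge q_0$.

Finally, take $\hat x=b/|b|$, and take $\hat s$ proportional to $\sqrt{q_{k-1}}\,a/|a|\pm\sqrt{Kh}\,p$. On the event in the lemma, one of the two signs gives
$$(\hat s^\top s)(\hat x^\top x)/n\ge\{(q_{k-1}+Kh)r_k\}^{1/2}-o(1).$$
Since $h\ge\varepsilon_k$, this exceeds $A$ if $K$ is large enough. The argument for $x$ is the same. □

The next lemma is the central step. Its proof trades the unused data for side information. The interpolation is modelled on those used for free energies by Barbier and Macris (2019) and Mourrat (2021), and it uses the filtering identities that underlie stochastic localisation (Eldan (2013)).

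**Lemma 6.** *There are numbers $h_k\to0$ such that, for each large $k$ and any functions $X=X_n(s,x)$ with $|X|\le1$, under $P_\theta$,*
$$\limsup_{n\to\infty}\Big[\mathbb E\{\mathbb E(X\mid Y)^2\}-\mathbb E\{\mathbb E(X\mid\mathcal S_k,V_{h_k})^2\}\Big]\le0.$$

*Proof.* Put $\omega=(s,x)$, $\tilde s=P_E^\perp s$ and $\tilde x=P_F^\perp x$. Given $\omega$ and the sketch, $\tilde Y_t=P_E^\perp Y_tP_F^\perp$, for $0\le t\le1$, is a Brownian motion with drift $\tilde s\tilde x^\top/\sqrt n$. Realise $V_h$ as a conditionally independent Brownian motion with drift $\omega$, and define
$$\Psi(t,h)=\mathbb E\{1_{\mathcal G}\,\mathbb E(X\mid\mathcal S_k,1_{\mathcal G},\tilde Y_t,V_h)^2\}.$$
This function lies in $[0,1]$ and increases with $h$. Since $P_\theta(\mathcal G)\to1$, it suffices to prove that $\Psi(1,0)\le\Psi(0,h_k)+o(1)$.

In what follows, bars and covariances refer to the conditional law in the definition of $\Psi$. Outer expectations are restricted to $\mathcal G$, where $|\omega|^2\le Cn$. Put
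$$\chi=\operatorname{Cov}(X,\omega),\qquad \mathcal C=\operatorname{Cov}(\omega),\qquad \mathcal K=\operatorname{Cov}\{X,(\omega-\bar\omega)(\omega-\bar\omega)^\top\}.$$
If $\hat V$ is the innovation process of $V$, the filtering equation and Itô's formula give
$$d\bar X=\chi^\top d\hat V,\qquad d\chi=\mathcal K\,d\hat V-\mathcal C\chi\,dh.$$
The first equation has an analogue in $t$. Therefore
$$\partial_h\Psi=\mathbb E|\chi|^2,\qquad \partial_h^2\Psi=\mathbb E\|\mathcal K\|_F^2-2\,\mathbb E\chi^\top\mathcal C\chi,\qquad n\,\partial_t\Psi=\mathbb E\|\operatorname{Cov}(X,\tilde s\tilde x^\top)\|_F^2.$$

Splitting $\chi$ and $\mathcal K$ into blocks, we have
$$\operatorname{Cov}(X,\tilde s\tilde x^\top)=P_E^\perp(\mathcal K_{sx}+\chi_s\bar x^\top+\bar s\chi_x^\top)P_F^\perp.$$
With $\Xi=\|\mathcal C\|_{\rm op}+|P_E^\perp\bar s|^2+|P_F^\perp\bar x|^2$, it follows that
$$n\,\partial_t\Psi\le3\,\partial_h^2\Psi+9\,\mathbb E(\Xi|\chi|^2).$$

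On $\mathcal G$ we have $\omega-(a,b)=(\tilde s,\tilde x)+O(n^{1/4})$. Up to $O(\sqrt n)$, the quantity $\Xi$ is thus bounded by a constant times the sum of the largest eigenvalues of the conditional second moment matrices of $\tilde s$ and $\tilde x$. On $\mathcal G$, the corresponding eigenvectors are randomised functions of $(Y,V_h)$. Lemma 5 then shows that $\mathbb E(\Xi-K_1hn)_+$ is exponentially small, with $K_1$ independent of $k$.

This bound is uniform in $t\in[0,1]$ and $h\in[\varepsilon_k,1]$. Indeed $V_h$ can be simulated from $V_{h'}$ for any $h'\ge h$, so Lemma 5 is needed only at finitely many dyadic values. Since $|\chi|^2\le Cn$, we obtain
$$\partial_t\Psi\le K_2h\,\partial_h\Psi+\frac3n\,\partial_h^2\Psi+o(1),\qquad K_2=9K_1.\tag{15}$$

Take $h_k=2e^{K_2}\varepsilon_k$, with $k$ so large that $h_k\le1$. Let $\varphi$ be a smooth probability density supported in $(\varepsilon_k,2\varepsilon_k)$, and put
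$$A(t)=\int\varphi(u)\,\Psi(t,ue^{K_2(1-t)})\,du.$$
On differentiating $A$, the first-order term in (15) cancels. The second-order term is $O(1/n)$, by two integrations by parts and the bound $0\le\Psi\le1$. Hence
$$\Psi(1,0)\le A(1)\le A(0)+o(1)\le\Psi(0,h_k)+o(1).\qquad\square$$

We can now prove the main result. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $1/2<\pi<1$, $\rho>0$ and $d/n\to\gamma\in(0,\infty)$, and let $r$ solve (2).*

(a) *The laws of $Y$ under $P_\theta$ are locally asymptotically normal with information $J$. That is, there are $\Delta_n\Rightarrow\mathcal N(0,J)$ such that, for every $c\in\mathbb R^2$,*
$$\log\frac{dP_{\theta+c/\sqrt n}}{dP_\theta}(Y)=c^\top\Delta_n-\tfrac12c^\top Jc+o_P(1).$$

(b) *Let $\mathcal U_n(M)$ be the set of $(\pi',\mu)$ with $|\pi'-\pi|+\big||\mu|^2-\rho\big|\le M/\sqrt n$. For every sequence of estimators $\check\pi$ and every $\ell>0$,*
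$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \inf_{\mathcal U_n(M)}P_{\pi',\mu}\big(\sqrt n\,|\check\pi-\pi'|\le\ell\big)\le2\Phi\Big(\frac{\ell}{\sigma(\pi,r)}\Big)-1.$$

(c) *The bound in (b) is sharp. For the estimator of Theorem 1, the limiting variance of $\sqrt n(\hat\pi-\pi_n)$ tends to $\sigma^2(\pi,r)$ as $k\to\infty$ and then $\epsilon\to0$.*

*Proof.* Let $\psi$ be bounded and continuous. By Lemma 3, $\mathbb E[\mathbb E\{\psi(T)\mid\mathcal S_k,V_h\}^2]$ converges to a continuous function of $J_{k,h}$. By Lemma 4, both $J_{k,h_k}$ and $J_k$ tend to $J$. Since the sketch is a function of $Y$, Lemma 6 and Pythagoras' identity give
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb E\big[\mathbb E\{\psi(T)\mid Y\}-\mathbb E\{\psi(T)\mid\mathcal S_k\}\big]^2=0.$$
By truncation, the same statement holds in $L^1$ with $L(c)$ in place of $\psi(T)$.

The likelihood ratio in (a) is $\mathbb E\{L(c)\mid Y\}$. In view of (7), we obtain (a) for all rational $c$ by taking $\Delta_n$ to be $\hat T$ with $k=k_n$ increasing sufficiently slowly. The maps $c\mapsto L(c)$ are locally equicontinuous in $L^1$, so (a) holds for all $c$.

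For (b), apply the local asymptotic minimax theorem (van der Vaart and Wellner (1996), Section 3.11) with the loss $1\{|\cdot|>\ell\}$. In a locally asymptotically normal model, it bounds the supremum over finite sets of $c$ of the limiting maximal risk from below by the expected loss under $\mathcal N(0,(J^{-1})_{11})$. By Lemma 4, this expected loss is $2-2\Phi\{\ell/\sigma(\pi,r)\}$.

Each $P_{\theta+c/\sqrt n}$ is a mixture of laws $P_{\pi',\mu}$ in which $\sqrt n(|\mu|^2-\rho)$ is tight. The mixing weight outside $\mathcal U_n(M)$ therefore vanishes as $M\to\infty$, and (b) follows.

Finally, by Theorem 1 and Lemma 4, the variance in (c) tends as $k\to\infty$ to $\sigma^2(\pi,r_\epsilon)/(1-\epsilon)$. Here $r_\epsilon$ solves (2) with $\gamma/(1-\epsilon)$ in place of $\gamma$. The solution of (2) is unique, so $r_\epsilon\to r$ as $\epsilon\to0$. □

## 5 CONSEQUENCES FOR INTERVAL ESTIMATES

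We now compare the variational, classical and optimal variances.

**Corollary 1.** *Under the assumptions of Theorem 3,*
$$\pi(1-\pi)<\sigma^2(\pi,\rho)<\sigma^2(\pi,r).$$
*Whatever the estimator $\check\pi$, the interval $\check\pi\pm1.96\,\sigma(\pi,\rho)/\sqrt n$ has worst-case limiting coverage, in the sense of Theorem 3(b), at most*
$$2\Phi\{1.96\,\sigma(\pi,\rho)/\sigma(\pi,r)\}-1.$$
*This is below the nominal level for every $\gamma>0$, and it tends to zero as $\gamma\to\infty$. For the variational interval $\check\pi\pm1.96\{\check\pi(1-\check\pi)/n\}^{1/2}$, the same bound holds with $\{\pi(1-\pi)\}^{1/2}$ in place of $\sigma(\pi,\rho)$.*

*Proof.* The first inequality is the comparison made by Wang and Titterington (2005). Here it follows from $\sigma^{-2}\le I_{11}<1/\{\pi(1-\pi)\}$.

For the second, multiply a univariate observation with squared separation $\rho$ by $\sqrt{r/\rho}$, and add independent $\mathcal N(0,1-r/\rho)$ noise. This produces an observation with squared separation $r$ and merely translates the second parameter. The new scores are conditional expectations of the old ones, under conditional laws with positive densities. Every nonzero linear combination of the scores therefore loses variance strictly, and inverting the information matrices gives the inequality.

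The coverage bounds follow from Theorem 3(b). For the variational interval, note that it contains $\pi'$ only if $\sqrt n|\check\pi-\pi'|\le1.96\{\pi(1-\pi)\}^{1/2}+o(1)$. Lastly, $r\le\rho^2/\gamma$ and $I_{11}\to0$ as $r\to0$, so $\sigma(\pi,r)\to\infty$ as $\gamma\to\infty$. □

The optimal variance is also that of the exact posterior distribution, which variational methods set out to approximate.

**Corollary 2.** *Give $\theta$ a continuous prior density on $(1/2,1)\times\mathbb R$, draw the data from $P_\theta$, and let $d/n\to\gamma\in(0,\infty)$. Under this joint law, the posterior distribution of $\pi$ is within $o_P(1)$, in total variation, of a normal distribution with variance $\sigma^2(\pi,r)/n$, evaluated at the drawn parameter.*

*Proof.* Fix a value of $\theta$ with positive prior density. By Theorem 3(a) and the $L^1$ equicontinuity of $L(c)$, the unnormalised posterior density of $c=\sqrt n(\theta'-\theta)$ is asymptotic to $\exp(c^\top\Delta_n-\frac12c^\top Jc)$, in $L^1$ on compact sets.

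Under the joint law, a posterior draw $\theta'$ and the true $\theta$ have the same joint distribution with $Y$. Both are therefore within $O_P(n^{-1/2})$ of the preliminary estimate, and the posterior of $c$ is tight in probability. Normalising and taking the first marginal proves the claim. □

## 6 CONCLUSION

For the symmetric two-component normal mixture with dimension proportional to sample size, a variational interval for the mixing coefficient omits two sources of uncertainty. The Fisher information restores the one due to the missing labels. The other arises because the direction separating the components cannot be estimated consistently, and its exact effect is to reduce the squared separation from $\rho$ to $r$. No method avoids this loss uniformly, and a corrected variational approximation comes arbitrarily close to incurring no further loss.

The results are asymptotic and assume identity covariance matrices, means $\pm\mu$ and $\pi\ne1/2$. The balanced case would require a different initialisation. With more general components the fixed-point equations can have several solutions, and it remains open whether optimal intervals can then be computed efficiently.
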